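# DUALITY FOR BOUNDED NONCONVEX UNDIVIDED INCLUSIONS AND THE NUMBER OF ADJOINT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality is studied for first-order differential inclusions (DFIs) in $\mathbb R^n$ with state constraints, undivided endpoint conditions and a running cost. The data are bounded, closed, measurable in time and convex in the velocity. Neither convexity nor Lipschitz continuity in the state is assumed. We construct a dual problem with $O(\varepsilon^{-2n}\log^n(1/\varepsilon))$ scalar adjoint functions. Without any constraint qualification, its value lies between the primal value and the value of the $\varepsilon$-perturbed problem minus $\varepsilon$. For uniformly bounded and calm problems, $N$ adjoint functions therefore leave a gap $O(N^{-1/(2n)}\sqrt{\log N})$. When $n\ge2$ and the bound on the data is large enough, no linear space of multipliers fixed in advance has a better order. This lower estimate uses running costs.

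**Keywords:** Duality gap, nonconvex differential inclusion, endpoint and state constraints, verification function, width.

**AMS Subject Classification:** 34A60, 49N15, 49L99, 41A46.

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x(0),x(T))+\int_0^T L(x(t),x'(t),t)\,dt, \tag{1}$$

$$\text{(PC)}\qquad x'(t)\in F(x(t),t)\quad\text{a.e. } t\in[0,T], \tag{2}$$

$$(x(0),x(T))\in S,\qquad x(t)\in D(t)\quad\forall t\in[0,T], \tag{3}$$

over absolutely continuous arcs in $\mathbb R^n$. Its value is denoted by $\rho$, with $\rho=+\infty$ if no arc is feasible.

Mahmudov and Mastaliyeva [9, Theorem 8.1] consider convex data and $L=0$. Their theorem states that an adjoint arc satisfying the Euler–Lagrange and transversality conditions solves a dual problem (PC\*), and the proof shows that the two values agree. The convex theory, including existence of adjoint arcs, is developed by Rockafellar [12, 13] and by Pennanen and Perkkiö [10]. There an adjoint arc consists of $n$ scalar functions of time, the coefficients of a linear function of the state.

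Without convexity, linear functions must be replaced by verification functions of Krotov type. Vinter [17] proves that the supremum over all smooth verification functions leaves no gap. Functions that also depend on the initial point are used for undivided conditions by Dykhta and Sorokin [3]. Polynomial verification functions appear in [7]. Convergence rates for their sum-of-squares version are given in [6, 15], starting from the $C^1$ approximation of a value function assumed to be smooth. Lower estimates for max-plus approximation of value functions are obtained in [5].

We ask how many adjoint functions replace the $n$ functions of [9] when convexity in the state is dropped. The multiplier ranges over an $N$-dimensional linear space, chosen before the problem is given, with arbitrary absolutely continuous coefficients. The main result, Theorem 6.1, has two sides.

- For bounded closed data that are convex in the velocity (Condition H below), explicit spaces close the gap as $N\to\infty$, with a quantitative estimate. No adjoint arc, constraint qualification or regularity of a value function is assumed.
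- For $n\ge2$ and calm problems with a common, sufficiently large bound, the least possible worst-case gap has the exact order $N^{-1/(2n)}\sqrt{\log N}$. With a fixed initial point it is $N^{-1/n}\log N$.

To our knowledge, matching estimates over all linear spaces of multipliers have not been obtained before. They concern the number of adjoint functions, not the order of a sum-of-squares representation. The lower estimate for arbitrary spaces is not proved for $n=1$ or for the subclass $L=0$.

The paper is arranged as follows.

Section 2 contains the hypotheses and the perturbed problem.

Section 3 introduces the dual problem and compares it with (PC\*).

Section 4 treats an auxiliary problem with divided endpoint conditions.

Section 5 bounds from below the dimension of any space that gives a small gap.

Section 6 proves the duality theorem, together with a necessary and sufficient condition of optimality.

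Section 7 considers divided problems and a piecewise polyhedral example with $L=0$, for which polynomials of degree $d$ leave a gap of exact order $\log d/d$.

## 2. Preliminary facts and statement of the problem

We write $B_r$ for the closed ball of radius $r$ about the origin, and $A$ for the projection of $S$ on the first factor. Put
$$G(t)=\{(x,v):x\in D(t),\ v\in F(x,t)\}.$$
Fix $M\ge1$.

**Condition H.** The graph of $D$ is closed and $D(t)\subset B_M$. The set $S\subset B_M\times B_M$ is nonempty and compact, and $f$ is continuous on $S$ with $|f|\le M$. There is a function $m$ with $\int_0^Tm\,dt\le M$ such that $|v|\le m(t)$ and $|L(x,v,t)|\le m(t)$ on $G(t)$. The sets
$$\Gamma(t)=\{(x,v,\lambda):(x,v)\in G(t),\ L(x,v,t)\le\lambda\le m(t)\}$$
are nonempty, compact and measurable in $t$, and their sections at fixed $x$ are convex.

For $0\le k\le n$, let $\mathcal P_k(M)$ be the class of problems, with any horizon $T$, that satisfy Condition H and have $A\subset\mathbb R^k\times\{0\}$. Thus $k=n$ is the general case and $k=0$ fixes the initial point.

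**Definition 2.1.** For $r\ge0$ put
$$\Gamma_r(t,y)=\operatorname{co}\{(v,\lambda):(x,v,\lambda)\in\Gamma(t),\ |x-y|\le r\}.$$
The perturbed value $\rho(r)$ is the infimum of $f(a,b)+\int_0^T\lambda\,dt$ over $(a,b)\in S$, absolutely continuous $y$ and integrable $\lambda$ such that
$$(y'(t),\lambda(t))\in\Gamma_r(t,y(t))\ \text{a.e.},\qquad |y(0)-a|\le r,\qquad |y(T)-b|\le r.$$

**Definition 2.2.** A problem in $\mathcal P_k(M)$ is *calm* if $\rho<\infty$ and $\rho(r)\ge\rho-Mr$ for all $r>0$ (compare [2]).

**Proposition 2.1.** *Under Condition H, $\rho(r)\uparrow\rho$ as $r\downarrow0$.*

*Proof.* The sections of $\Gamma(t)$ are convex. Since the graph of $D$ is closed, an arc that lies in $D(t)$ a.e. does so everywhere. Hence $\rho(0)=\rho$.

Let $r_j\downarrow0$ with $\lim\rho(r_j)<\infty$, and take nearly optimal $(y_j,\lambda_j,a_j,b_j)$. The functions $|y_j'|$ and $|\lambda_j|$ are bounded by $m$. Along a subsequence, $y_j\to y$ uniformly, $(y_j',\lambda_j)\to(y',\lambda)$ weakly in $L^1$, and $(a_j,b_j)\to(y(0),y(T))\in S$.

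For fixed $r>0$ and large $j$, the pair $(y_j',\lambda_j)$ is a selection of the compact convex sets $\Gamma_r(t,y(t))$. By Mazur's lemma so is $(y',\lambda)$. By compactness these sets decrease to $\Gamma_0(t,y(t))$. Thus $\rho(0)\le\lim\rho(r_j)$, and the opposite inequality is clear. □

Besides measurable selection [14, Chapter 14], we use three classical facts. Matrix norms are Frobenius norms, and $\mathbb T^n$ is the unit torus with normalized measure.

**(F1)** [4] Let $X$ be a compact convex set in a Hausdorff topological vector space and let $Y$ be convex. If a real function on $X\times Y$ is affine in each variable and continuous in the first, then $\sup_Y\min_X=\min_X\sup_Y$.

**(F2)** [8] If a nonzero polynomial $P$ has degree at most $d$ in each of $n$ variables, then
$$\max_{\mathbb T^n}|P|\le2^{nd}\exp\int_{\mathbb T^n}\log|P|.$$

**(F3)** (Eckart–Young.) If $\mathcal B$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $\operatorname{rank}\mathcal A\le N$, then $\sum_{l>N}\sigma_l^2\le\|\mathcal A-\mathcal B\|^2$.

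## 3. The dual problem and a sufficient condition of optimality

A *multiplier space* is a finite-dimensional linear space $\Phi$ of functions of $(a,x)\in\mathbb R^{2n}$ that are continuous together with their gradients in $x$. A *multiplier* is an absolutely continuous map $t\mapsto\varphi(t,\cdot,\cdot)\in\Phi$. Its coordinates in a basis are the *adjoint functions*. Put
$$e_\varphi(a,b)=f(a,b)+\varphi(0,a,a)-\varphi(T,a,b),$$
$$h_\varphi(t,a,x,v)=L(x,v,t)+\partial_t\varphi(t,a,x)+\langle\nabla_x\varphi(t,a,x),v\rangle .$$
The dual problem is
$$(\mathrm{PC}^*_\Phi)\qquad \rho^*(\Phi)=\sup_\varphi J(\varphi),\qquad J(\varphi)=\min_Se_\varphi+\int_0^T\min_{A\times G(t)}h_\varphi\,dt .$$
For a feasible arc $x$, define the *defect*
$$\mathcal E(x,\varphi)=\Big[e_\varphi(x(0),x(T))-\min_Se_\varphi\Big]+\int_0^T\Big[h_\varphi(t,x(0),x(t),x'(t))-\min_{A\times G(t)}h_\varphi\Big]dt .$$
Both brackets are nonnegative.

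**Theorem 3.1.** *Under Condition H, the cost of a feasible arc $x$ equals $J(\varphi)+\mathcal E(x,\varphi)$ for every multiplier $\varphi$. Hence $\rho^*(\Phi)\le\rho$. If $\mathcal E(x,\varphi)=0$, then $x$ and $\varphi$ are optimal and the values agree.*

*Proof.* Integrate the derivative of $t\mapsto\varphi(t,x(0),x(t))$. □

**Remark 3.1.** Let $L=0$ and $\varphi=-\langle x^*(t),x\rangle$. The functional $J^*$ of [9] arises by splitting each minimum in $J$ into a sum of two infima, so $J^*\le J(\varphi)$. For convex data, conditions (a) and (b) of [9] make the second bracket vanish, and condition (c) makes the first vanish. Thus the defect measures the violation of generalized Euler–Lagrange and transversality conditions.

We use only absolutely continuous adjoint functions. For functions of bounded variation, $J^*$ needs an additional term for the singular part, as in [13]. For example, take $T=1$, $F=\{0\}$, $D=\mathbb R$, $S=[-1,1]^2$ and $f(a,b)=b$. If $-x^*$ is the Cantor function and the other dual variables vanish, then $J^*=0>-1=\rho$.

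The lower estimates below use the following normalization. Given $\varphi$, put
$$U(t,a,x)=\varphi(t,a,x)-\varphi(0,a,a)-\int_0^t\min_{A\times G(\tau)}h_\varphi\,d\tau .$$
For $a\in A$, the sum $U(t,a,x(t))+\int^tL\,d\tau$ is nondecreasing along every arc with $(x,x')\in G(t)$ a.e. Moreover,
$$U(0,a,a)=0,\qquad U(T,a,b)\le f(a,b)-J(\varphi)\quad\text{for }(a,b)\in S. \tag{4}$$

## 4. On duality for an auxiliary problem with divided conditions

In this section Condition H holds, and constants depend only on $n$ and $M$. Let $C_0,C_1\subset B_M\times[-M,M]$ be nonempty compact sets of pairs (point, cost). For a polynomial $\psi(t,x)$ in $x$ with absolutely continuous coefficients, put
$$I(\psi)=\min_{(x,c)\in C_0}[c+\psi(0,x)]+\min_{(x,c)\in C_1}[c-\psi(T,x)]+\int_0^T\min_{\Gamma(t)}[\lambda+\partial_t\psi+\langle\nabla\psi,v\rangle]\,dt .$$
Let $I_d$ be the supremum of $I(\psi)$ over degrees at most $d$.

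**Proposition 4.1.** *If $I_d<\infty$, there are finitely supported probability measures $\pi_0$ on $C_0$, $\pi_1$ on $C_1$ and $\mu_t$ on $\Gamma(t)$, with atoms and weights measurable in $t$, such that*
$$\int c\,d\pi_0+\int c\,d\pi_1+\int_0^T\!\!\int\lambda\,d\mu_t\,dt=I_d .$$
*Moreover, for every polynomial $P$ of degree at most $d$, the function*
$$t\mapsto\int P\,d\pi_0+\int_0^t\!\!\int\langle\nabla P(x),v\rangle\,d\mu_\tau\,d\tau \tag{5}$$
*equals $\int P\,d\mu_t$ for a.e. $t$ and equals $\int P\,d\pi_1$ at $t=T$.*

*Proof.* Let $\Pi(x)$ be the vector of monomials of degree at most $d$, and write $\psi=\langle q(t),\Pi(x)\rangle$. Let $X$ consist of points $(\xi_i,c_i)\in\operatorname{co}\{(\Pi(x),c):(x,c)\in C_i\}$, $i=0,1$, together with measurable selections
$$(\xi,\eta,\lambda)(t)\in\operatorname{co}\{(\Pi(x),D\Pi(x)v,\lambda):(x,v,\lambda)\in\Gamma(t)\}.$$
The set $X$ is convex, and it is compact when the selections carry the weak $L^1$ topology. The function
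$$c_0+c_1+\int_0^T\lambda\,dt+\Big\{\langle q(0),\xi_0\rangle-\langle q(T),\xi_1\rangle+\int_0^T(\langle q',\xi\rangle+\langle q,\eta\rangle)\,dt\Big\}$$
is continuous on $X$, because $\xi$ is uniformly bounded. By measurable selection, its minimum over $X$ is $I(\psi)$.

By (F1), at some point of $X$ its supremum over $q$ equals $I_d$. Since $I_d<\infty$, the expression in braces vanishes there for all $q$. Hence $\xi(t)=\xi_0+\int_0^t\eta$ a.e. and $\xi_1=\xi_0+\int_0^T\eta$. Carathéodory's theorem and measurable selection give the measures. □

We now extract one arc from these measures. Smoothing a continuity equation and following its flow is a standard device [1, Chapter 8]. Here the kernel has to be a polynomial. We use a Chebyshev needle polynomial, of the kind applied to static optimization in [16].

**Theorem 4.1.** *There is $C=C(n,M)$ with the following property. Let $0<\varepsilon\le1/2$, $d\ge C\varepsilon^{-1}\log(1/\varepsilon)$ and $I_d<\infty$. Then there are an arc $y$, an integrable $\lambda$ and points $(x_i,c_i)\in C_i$ such that*
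$$(y',\lambda)\in\Gamma_\varepsilon(t,y)\ \text{a.e.},\qquad |y(0)-x_0|\le\varepsilon,\qquad |y(T)-x_1|\le\varepsilon,$$
$$c_0+c_1+\int_0^T\lambda\,dt\le I_d+\varepsilon .$$

*Proof.* **Step 1: the kernel.** Put $\sigma=\varepsilon/5$ and $\nu=\lfloor d/4\rfloor$, and let $T_\nu$ be the Chebyshev polynomial. Let $K(z)$ be the multiple of
$$1+T_\nu^2\Big(1+\frac{\sigma^2-|z|^2}{8M^2}\Big)$$
whose integral over $B_{4M}$ is $1$. It has degree at most $d$ and a positive lower bound on $\mathbb R^n$.

For $\sigma\le|z|\le4M$ the argument of $T_\nu$ lies in $[-1,1]$. For $|z|\le\sigma/2$, the inequality $T_\nu(1+s)\ge\frac12(1+\sqrt{2s})^\nu$ shows that the value of $T_\nu$ is at least $\frac12e^{\nu\sigma/(4M)}$. Therefore
$$K(z)\le\frac{\tau}{\operatorname{vol}B_{4M}}\quad(\sigma\le|z|\le4M),\qquad\tau=8\Big(\frac{8M}\sigma\Big)^ne^{-\nu\sigma/(2M)}. \tag{6}$$
Taking $C$ large, we may assume that $\tau/\sigma^2$ is smaller than any prescribed positive constant depending on $n$ and $M$.

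**Step 2: the flow.** Let $w(t,y)$ be the function (5) for $P=K(y-\cdot)$. It is a positive polynomial in $y$ with absolutely continuous coefficients. Outside a null set of times, which we discard,
$$w(t,y)=\int K(y-x)\,d\mu_t\quad\text{for all }y.$$
At $t=0$ and $t=T$ the same formula holds with $\pi_0$ and $\pi_1$. Put
$$V(t,y)=\frac1{w(t,y)}\int vK(y-x)\,d\mu_t .$$
Then $\partial_tw+\operatorname{div}(wV)=0$ and $|V|\le m(t)$. On bounded sets the derivatives of $V$ in $y$ are bounded by multiples of $m(t)$. Thus $V$ has a global flow of diffeomorphisms $Y_t$, and Liouville's formula gives $w(t,Y_t)\det DY_t=w(0,\cdot)$.

Give the initial points the measure $\mathbf P=w(0,y)\,dy$ restricted to $B_{M+\sigma}$. By (6) its mass is at least $1-\tau$. For every $t$ and measurable $g\ge0$,
$$\int g(Y_t)\,d\mathbf P\le\int g(y)w(t,y)\,dy. \tag{7}$$

**Step 3: paths that leave the constraints.** Let $X_t\subset B_M$ be the set of $x$-components of the atoms of $\mu_t$. Discard the paths for which $\operatorname{dist}(Y_t,X_t)\ge4\sigma$ on a set of times of positive measure. Each discarded path has such a time with $|Y_t|\le2M$. Indeed, a path that leaves $B_{2M}$ first spends a positive time in $M+4\sigma<|y|<2M$.

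Divide $[0,T]$ into at most $1+M/\sigma$ intervals on each of which $\int m\le\sigma$. Choose a $\sigma$-net $\{y_l\}$ in $B_{2M}$ with at most $(5M/\sigma)^n$ points. Whenever the $j$-th interval contains a time with $\operatorname{dist}(y_l,X_t)\ge3\sigma$, fix one such time $t_{jl}$.

Every discarded path satisfies $|Y_{t_{jl}}-y_l|\le2\sigma$ for one of these pairs $(j,l)$. On the ball $y_l+B_{2\sigma}$, (6) gives $w(t_{jl},\cdot)\le\tau/\operatorname{vol}B_{4M}$. By (7), the discarded paths have measure at most $(1+M/\sigma)(5/2)^n\tau$. All other paths stay in $B_{2M}$.

**Step 4: endpoints and velocities.** Discard also the paths for which $\pi_0$ has no atom at distance less than $\sigma$ from $Y_0$, or $\pi_1$ has none at distance less than $\sigma$ from $Y_T$. By (6) and (7), this removes measure at most $2\tau$.

Let $\theta(t,y)$ be the fraction of $w(t,y)$ contributed by atoms with $|x-y|\ge4\sigma$. Where $\theta<1$, let $(\hat v,\hat\lambda)(t,y)$ be the average of $(v,\lambda)$ over the other atoms, with weights $K(y-x)\mu_t$. Then
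$$(\hat v,\hat\lambda)\in\Gamma_{4\sigma}(t,y),\qquad|V-\hat v|\le2m\theta,\qquad\int_{B_{2M}}\theta w\,dy\le\tau. \tag{8}$$
Finally, discard the paths with $\int_0^T2m(t)\theta(t,Y_t)\,dt>\sigma$. By (7), (8) and Markov's inequality, this removes measure at most $2M\tau/\sigma$. The remaining set $\Omega$ has $\mathbf P(\Omega)\ge1-C'\tau/\sigma$.

**Step 5: the cost.** Add $M$ to both endpoint costs and $m(t)$ to $\lambda$. These costs now lie in $[0,2M]$ and $[0,2m(t)]$, and $I_d$ becomes a number $\bar I\in[0,6M]$.

Let $\hat c_i(y)$ be the least cost of an atom of $\pi_i$ at distance less than $\sigma$ from $y$. At points of $B_{2M}$ where the left sides are defined,
$$\hat\lambda w\le\int\lambda K(y-x)\,d\mu_t+2m\theta w,\qquad \hat c_iw\le\int cK(y-x)\,d\pi_i+\frac{2M\tau}{\operatorname{vol}B_{4M}},$$
where $w$ is taken at the corresponding time. Since $\int_{B_{2M}}K(y-x)\,dy\le1$ for $x\in B_M$, (7) yields
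$$\int_\Omega\Big[\hat c_0(Y_0)+\hat c_1(Y_T)+\int_0^T\hat\lambda(t,Y_t)\,dt\Big]d\mathbf P\le\bar I+6M\tau .$$
For some path in $\Omega$ the bracket is therefore at most $(\bar I+6M\tau)/(1-C'\tau/\sigma)\le\bar I+\varepsilon$.

Undo the shift of the costs. Along this path put $\lambda(t)=\hat\lambda(t,Y_t)$ and $y(t)=Y_0+\int_0^t\hat v(s,Y_s)\,ds$. Then $|y(t)-Y_t|\le\sigma$ for all $t$. Hence $(y',\lambda)\in\Gamma_{5\sigma}(t,y)$ a.e., and the endpoints of $y$ are within $2\sigma$ of the chosen atoms. □

## 5. A lower estimate for the number of adjoint functions

In this section $n\ge2$, and the positive constants $c$ and $C$ depend only on $n$. We construct problems whose nearly optimal multipliers must reproduce many orthogonal patterns of small bumps, together with translates of these bumps. Orthogonal systems and Fourier diagonalization of translates are classical tools for estimating widths [11]. The logarithm will come from (F2).

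### 5.1. The test problems

Let $q\ge4$ be a power of $2$, and let $p\ge1$ be an integer with $p^n\le q/2$. Put
$$\delta=\frac1q,\qquad h=\frac\delta{8p},\qquad R=q^{n+k},\qquad\Lambda=\delta\{-q,\dots,q\}^n .$$
Let $a_i$ be the $q^k$ points of $\Lambda$ in $[-1+\delta,0]^k\times\{0\}$. Let $b_j$ be the $q^n$ points of $\Lambda$ in $[\delta,1]^n$.

Let $H$ be the tensor product of the Sylvester–Hadamard matrices of orders $q^k$ and $q^n$. Then $H^\top H=R\,\mathrm{Id}$, and the entries of $H$ sum to $R$. Its rows are indexed by the pairs $(i,j)$, and each column $s$ has the form $H_{ij,s}=s_i's_j''$ with signs $s_i',s_j''$.

We define one problem $(P_s)$ for each column. Give $a_i$ the sign $s_i'$, give $b_j$ the sign $s_j''$, and give the other points of $\Lambda$ the sign $+$. Let $Z_\pm$ be the union of:

- the face $\{x_1=\pm(1+\delta)\}$ of the cube $[-1-\delta,1+\delta]^n$;
- the segments parallel to $e_1$ joining that face to the points $x\pm\frac\delta3e_2$, for all $x\in\Lambda$;
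- the segments $[x,x\pm\frac\delta3e_2]$, for the points $x\in\Lambda$ of sign $\pm$.

These two interleaved combs satisfy $\operatorname{dist}(Z_+,Z_-)\ge\delta/3$. Any two points of one comb are joined within it by a path of length at most $C$.

Around $b_j$ define
$$Q_j=\{y:|y-b_j|_\infty\le\delta/2\},\qquad O_j=\{y:|y-b_j|_\infty<\delta/8\},\qquad\Sigma_j=Q_j\setminus O_j .$$
Since $n\ge2$, any two points of $\Sigma_j$ are joined within $\Sigma_j$ by a path of length at most $C\delta$.

Divide $[1,2]$ into $\ell=\lfloor q/p^n\rfloor\ge2$ equal *blocks*. Each has length at least $p^n\delta$. Choose a piecewise affine $\gamma:[1,2]\to[0,\delta/8]^n$ with $|\gamma'|\le1$ that vanishes at the ends of every block and visits, in every block, all the points
$$hz,\qquad z\in\mathcal Z=\{0,\dots,p-1\}^n .$$
This is possible because a closed tour of length at most $2hp^n$ passes through these points.

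The problem $(P_s)$ has $T=2$, $D=[-2,2]^n$, $S=\{a_i\}_i\times D$ and $F=B_{v_0}$. The speed $v_0=v_0(n)$ is chosen large enough for the motions used below. The costs are
$$L(x,v,t)=\begin{cases}|v|,&t\le1,\ x\notin Z_+\cup Z_-,\\ |v-\gamma'(t)|,&t>1,\ x-\gamma(t)\in\bigcup_jO_j,\\0,&\text{otherwise},\end{cases}$$
$$f(a_i,b)=-\sum_{j:\,H_{ij,s}=-1}\Big(\frac\delta{64}-|b-b_j|\Big)_+ .$$
At most one term of the sum is nonzero. The function $L(\cdot,\cdot,t)$ is lower semicontinuous and convex in $v$. Thus $(P_s)\in\mathcal P_k(M)$ for all $M\ge M_n$, where $M_n$ depends only on $n$.

**Proposition 5.1.** *For $(P_s)$ we have $\rho=0$ and $\rho(r)\ge-r$ for all $r>0$. In particular, $(P_s)$ is calm.*

*Proof.* Resting at $a_i$ and then following $a_i+\gamma$ costs $0$. Since $L\ge0$ and $f\ge-\delta/64$, it suffices to show that $\rho(r)\ge0$ for $r\le\delta/64$.

Consider a perturbed arc $y$ with $f(a_i,b)<0$. Then $|y(2)-b_j|\le\delta/32$ for some $b_j$ whose sign is opposite to that of $a_i$.

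Suppose first that $|y(1)-b_j|\ge\delta/16$. At times $t>1$ with $|y-\gamma-b_j|\le\delta/16$, the $r$-ball about $y$ lies in $O_j+\gamma$. By convexity, $\lambda\ge|y'-\gamma'|$ at almost all such times. Hence $\int\lambda\ge\delta/32$.

Suppose next that $|y(1)-b_j|<\delta/16$, and let $Z$ be the comb containing $a_i$. On $[0,1]$ the distance from $y$ to $Z$ passes from at most $\delta/64$ to more than $\delta/4$. While it lies in $[\delta/8,\delta/4]$, the $r$-ball about $y$ misses both combs, so $\lambda\ge|y'|$. Hence $\int\lambda\ge\delta/8$.

In both cases the total cost is nonnegative. □

### 5.2. Nearly optimal multipliers

Let $\Phi$ be any multiplier space. Put $\mathcal X=\{-p,\dots,2p\}^n$ and $\xi_*=(2p,\dots,2p)$. For $\xi\in\mathcal X$ define a linear map $E_\xi:\Phi\to\mathbb R^R$, independent of $s$, by
$$(E_\xi\phi)(i,j)=\delta^{-1}\big[\phi(a_i,b_j+h\xi)-\phi(a_i,b_j+h\xi_*)\big].$$

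**Proposition 5.2.** *Suppose that $(P_s)$ has a multiplier with values in $\Phi$ and $J(\varphi)\ge-\delta/512$. Then there are vectors $g^s_\eta\in\mathbb R^R$, $\eta\in\mathbb Z^n$, and elements $\phi^s_z\in\Phi$, $z\in\mathcal Z$, such that:*

*(i) $g^s_\eta=0$ for $|\eta|_\infty>p$, and all entries satisfy $|g^s_\eta(i,j)|\le C$;*

*(ii) $H_{ij,s}\big(g^s_\eta(i,j)+\frac4{512}\big)\ge\frac1{512}$ whenever $|\eta|\le p/32$;*

*(iii) $|E_\xi\phi^s_z-g^s_{\xi-z}|^2\le CRp^{3n}\delta$ for all $\xi\in\mathcal X$ and $z\in\mathcal Z$.*

*Proof.* With $U$ as in (4), put
$$u_i(t,y)=U(t,a_i,y+\gamma(t)),\qquad t\in[1,2],\quad y\in\textstyle\bigcup_jQ_j .$$
Motion with velocity $\gamma'$ is free of cost, so $u_i$ is nondecreasing in $t$.

Let $Z$ be the comb containing $a_i$. During $[0,1]$ one can move within $Z$ to the point nearest to $y$, and then straight to $y$. Together with (4), this gives
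$$-\operatorname{dist}(y,Z)\le u_i(t,y)\le f(a_i,y)+\frac\delta{512}. \tag{9}$$
The comb $Z$ contains one of the points $b_j\pm\frac\delta3e_2\in\Sigma_j$. In particular $|u_i|\le C\delta$.

During any block $[t_-,t_+]$ one can move at no cost between any two points of the moving shell $\Sigma_j+\gamma(t)$. Thus
$$u_i(t_-,y)\le u_i(t_+,y')\qquad(y,y'\in\Sigma_j). \tag{10}$$
By (9) and (10), at all times after the first block,
$$0\le u_i(t,y)\le\frac\delta{512}\qquad(y\in\Sigma_j). \tag{11}$$

For each block put
$$\omega_{ij}=\delta^{-1}\sum_{|\eta|_\infty\le2p}\big[u_i(t_+,b_j+h\eta)-u_i(t_-,b_j+h\eta)\big].$$
All terms are nonnegative, and the sum of $\omega_{ij}$ over the blocks is at most $Cp^n$. Hence some block other than the first satisfies
$$\sum_{i,j}\omega_{ij}^2\le\frac{CRp^{2n}}{\ell-1}\le C'Rp^{3n}\delta. \tag{12}$$
Fix this block. Consider sample points $b_j+h\eta$ with $|\eta|_\infty\le2p$. At each of them $u_i$ varies by at most $\delta\omega_{ij}$ during the block. By (10), for any two sample points $y,y'\in\Sigma_j$ and any times $t,t'$ in the block,
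$$|u_i(t,y)-u_i(t',y')|\le2\delta\omega_{ij}. \tag{13}$$

For $|\eta|_\infty\le p$ define
$$g^s_\eta(i,j)=\delta^{-1}\big[u_i(t_-,b_j+h\eta)-u_i(t_-,b_j+h\xi_*)\big],$$
and put $g^s_\eta=0$ otherwise. Then (i) holds.

If $|\eta|\le p/32$, then $|h\eta|\le\delta/256$. When $H_{ij,s}=1$ we have $b_j\in Z$, and (9), (11) give $g^s_\eta(i,j)\ge-3/512$. When $H_{ij,s}=-1$ they give $g^s_\eta(i,j)\le-5/512$. This proves (ii).

Choose $t_z$ in the block with $\gamma(t_z)=hz$, and put $\phi^s_z=\varphi(t_z,\cdot,\cdot)$. Then
$$(E_\xi\phi^s_z)(i,j)=\delta^{-1}\big[u_i(t_z,b_j+h(\xi-z))-u_i(t_z,b_j+h(\xi_*-z))\big].$$
The second sample point lies in $\Sigma_j$, and so does the first if $|\xi-z|_\infty>p$. By (13) and the bound on the variation, this entry differs from $g^s_{\xi-z}(i,j)$ by at most $3\omega_{ij}$. Now (12) gives (iii). □

### 5.3. The dimension estimate

**Theorem 5.1.** *Let $n\ge2$, $0\le k\le n$ and $M\ge M_n$. Let $q\ge q_0(n)$ be a power of $2$. If a multiplier space $\Phi$ satisfies $\rho-\rho^*(\Phi)<1/(512q)$ for every calm problem in $\mathcal P_k(M)$, then*
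$$\dim\Phi\ge c\,q^{n+k}(\log q)^n .$$

*Proof.* The integer $p$ will be chosen at the end, and no constant depends on it. By Proposition 5.1, Proposition 5.2 applies to every $(P_s)$. Let $g_\eta$ be the $R\times R$ matrix with columns $g^s_\eta$, and put
$$\mathcal G(\zeta)=p^{-n}R^{-1/2}\sum_\eta g_\eta\zeta^\eta,\qquad\zeta\in\mathbb T^n .$$
By (i),
$$\|\mathcal G(\zeta)\|^2\le CR. \tag{14}$$

**Step 1: many large singular values at one point.** Summing (ii) over $i,j,s$ gives
$$\operatorname{tr}(H^\top g_\eta)\ge\frac{R^2-4R}{512}\ge\frac{R^2}{1024}\qquad(|\eta|\le p/32).$$
Let $\beta=\lfloor p/(32\sqrt n)\rfloor$. The product Fejér kernel of degree $\beta$ in each variable is nonnegative and has mean $1$. Its Fourier coefficients are nonnegative and have sum $(\beta+1)^n\ge cp^n$. Integrating $\operatorname{tr}(R^{-1/2}H^\top\mathcal G(\zeta))$ against it, we find a point $\zeta_0$ where this trace has modulus at least $c_1R$.

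The matrix $R^{-1/2}H$ is orthogonal, so the singular values of $\mathcal G(\zeta_0)$ have sum at least $c_1R$. By (14) and the Cauchy–Schwarz inequality, at least $cR$ of them are not less than $c_1/2$. For large $q$, the singular value decomposition therefore gives an even number $R'\ge c'R$ and $R\times R'$ matrices $W_1,W_2$ with orthonormal columns such that
$$P(\zeta)=\det\big(W_1^*\mathcal G(\zeta)W_2\big)\quad\text{satisfies}\quad|P(\zeta_0)|\ge(c_1/2)^{R'} .$$

**Step 2: a large determinant.** After multiplication by a monomial, $P$ is a polynomial of degree at most $2pR'$ in each variable. By (F2),
$$\int_{\mathbb T^n}\log|P|\ge-C_2pR',\qquad C_2=C_2(n)>0.$$
Average over the cosets of the group $\{\zeta:\zeta_1^p=\dots=\zeta_n^p=1\}$. Some coset $\mathcal C$ satisfies
$$\prod_{\zeta\in\mathcal C}|P(\zeta)|\ge e^{-C_2p\nu},\qquad\nu=R'p^n. \tag{15}$$

**Step 3: approximation by a matrix of small rank.** Let $\mathcal A$ and $\mathcal B$ be block matrices indexed by $(\xi,z)\in\mathcal X\times\mathcal Z$. The block $\mathcal A_{\xi z}$ has columns $E_\xi\phi^s_z$, and $\mathcal B_{\xi z}=g_{\xi-z}$. Every column of $\mathcal A$ lies in the image of the single linear map $(E_\xi)_{\xi\in\mathcal X}$. Hence $\operatorname{rank}\mathcal A\le\dim\Phi$.

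Define the $\nu\times\nu$ matrix $\hat{\mathcal A}$ by its blocks
$$\hat{\mathcal A}_{\zeta'\zeta}=p^{-2n}R^{-1/2}\sum_{\xi,z}(\zeta')^\xi\zeta^{-z}\,W_1^*\mathcal A_{\xi z}W_2,\qquad\zeta',\zeta\in\mathcal C,$$
and define $\hat{\mathcal B}$ in the same way. This transformation does not increase rank.

The set $\mathcal X$ contains $z+\eta$ whenever $z\in\mathcal Z$ and $g_\eta\ne0$. Also, $\sum_z(\zeta'/\zeta)^z$ equals $p^n$ for $\zeta'=\zeta$ and $0$ otherwise. Thus $\hat{\mathcal B}$ is block diagonal with blocks $W_1^*\mathcal G(\zeta)W_2$. By (14) and (15),
$$\|\hat{\mathcal B}\|^2\le C\nu,\qquad|\det\hat{\mathcal B}|\ge e^{-C_2p\nu}. \tag{16}$$

By (iii), $\|\mathcal A_{\xi z}-\mathcal B_{\xi z}\|^2\le CR^2p^{3n}\delta$. The sum defining a transformed block has at most $Cp^{2n}$ terms. So each of the $p^{2n}$ blocks of $\hat{\mathcal A}-\hat{\mathcal B}$ has squared norm at most $CRp^{3n}\delta$, and
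$$\|\hat{\mathcal A}-\hat{\mathcal B}\|^2\le C\nu p^{4n}\delta. \tag{17}$$

**Step 4: conclusion.** Suppose that $\dim\Phi\le\nu/2$. By (F3) and (17), the squares of the $\nu/2$ smallest singular values of $\hat{\mathcal B}$ have sum at most $C\nu p^{4n}\delta$. The squares of the others have sum at most $C\nu$. Applying the arithmetic–geometric mean inequality to each half gives
$$|\det\hat{\mathcal B}|\le(Cp^{4n}\delta)^{\nu/4}.$$
Comparison with (16) yields $e^{-4C_2p}\le Cp^{4n}/q$.

Take $p=\lfloor\log q/(8C_2)\rfloor$, which is admissible for large $q$. The left side is then at least $q^{-1/2}$, a contradiction for $q\ge q_0(n)$. Hence $\dim\Phi>\nu/2\ge cq^{n+k}(\log q)^n$. □

## 6. The duality theorem for nonconvex DFIs

The least worst-case gap attainable with $N$ adjoint functions is
$$\Delta_k(N)=\inf_{\dim\Phi\le N}\ \sup\{\rho-\rho^*(\Phi):\text{calm problems in }\mathcal P_k(M)\}.$$

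**Theorem 6.1.** *Let $n\ge1$, $0\le k\le n$ and $M\ge1$. The positive constants $c,C$ below depend only on $n$ and $M$.*

*(i) For every $\varepsilon\in(0,1/2]$ there is a multiplier space $\Phi_\varepsilon$ with*
$$\dim\Phi_\varepsilon\le C\varepsilon^{-(n+k)}\log^n(1/\varepsilon)$$
*such that every problem in $\mathcal P_k(M)$ satisfies*
$$\rho(\varepsilon)-\varepsilon\le\rho^*(\Phi_\varepsilon)\le\rho. \tag{18}$$
*In particular $\rho^*(\Phi_\varepsilon)\to\rho$ as $\varepsilon\downarrow0$, also when $\rho=+\infty$.*

*(ii) A feasible arc $\tilde x$ of a problem in $\mathcal P_k(M)$ is optimal if and only if there are multipliers $\varphi_\varepsilon$ with values in $\Phi_\varepsilon$ such that $\mathcal E(\tilde x,\varphi_\varepsilon)\to0$. For a calm problem one may require $\mathcal E(\tilde x,\varphi_\varepsilon)\le(M+2)\varepsilon$.*

*(iii) If $n\ge2$ and $M\ge M_n$, then for all $N\ge2$*
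$$c\Big(\frac{\log^nN}{N}\Big)^{1/(n+k)}\le\Delta_k(N)\le C\Big(\frac{\log^nN}{N}\Big)^{1/(n+k)}. \tag{19}$$
*The upper estimate holds for all $n\ge1$ and $M\ge1$.*

*Proof.* (i) Choose at most $C\varepsilon^{-k}$ continuous functions $\chi_i\ge0$ whose sum is $1$ on $B_M\cap(\mathbb R^k\times\{0\})$ and whose supports meet this set in pieces of diameter at most $\varepsilon/2$. Let $d$ be the least degree allowed by Theorem 4.1 for the accuracy $\varepsilon/2$. Put
$$\Phi_\varepsilon=\operatorname{span}\{\chi_i(a)x^\alpha:|\alpha|\le d\}.$$
This space satisfies the dimension bound. The right inequality in (18) is Theorem 3.1.

Fix a real number $\kappa<\rho(\varepsilon)-\varepsilon$. For each $i$ such that $A_i=A\cap\operatorname{supp}\chi_i$ is nonempty, consider the auxiliary problem with
$$C_0=A_i\times\{0\},\qquad C_1=\{(b,f(a,b)):(a,b)\in S,\ a\in A_i\}.$$
If $I_d<\infty$, the arc given by Theorem 4.1 starts within $\varepsilon$ of every point of $A_i$. It is therefore admissible for $\rho(\varepsilon)$, and $I_d\ge\rho(\varepsilon)-\varepsilon/2$. Whether or not $I_d$ is finite, there is thus a polynomial $\psi_i$ of degree at most $d$ with $I(\psi_i)\ge\kappa$.

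Subtracting an absolutely continuous function of $t$ from $\psi_i$ does not change $I(\psi_i)$. We may therefore assume that the minimum under the integral is zero a.e. Then
$$L+\partial_t\psi_i+\langle\nabla\psi_i,v\rangle\ge0\quad\text{on }G(t),$$
$$f(a,b)+\psi_i(0,a)-\psi_i(T,b)\ge\kappa\quad\text{for }(a,b)\in S,\ a\in A_i .$$
Multiply these inequalities by $\chi_i(a)$ and add them. The multiplier $\varphi=\sum_i\chi_i(a)\psi_i(t,x)$ satisfies $J(\varphi)\ge\kappa$. This proves (18), and Proposition 2.1 gives the convergence.

(ii) By Theorem 3.1, the infimum of $\mathcal E(\tilde x,\varphi)$ over multipliers with values in $\Phi_\varepsilon$ equals the cost of $\tilde x$ minus $\rho^*(\Phi_\varepsilon)$. By (i), it tends to zero exactly when that cost is $\rho$. If the problem is calm and $\tilde x$ is optimal, it is at most $(M+1)\varepsilon$.

(iii) Put $\alpha_N=(\log^nN/N)^{1/(n+k)}$, and let $N$ be large. For $\varepsilon=C'\alpha_N$ with $C'$ large, (i) gives $\dim\Phi_\varepsilon\le N$. Hence $\Delta_k(N)\le(M+1)\varepsilon$.

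For the lower estimate, choose a power of two $q$ with $C'/\alpha_N\le q<2C'/\alpha_N$. If $C'$ is large, the dimension bound of Theorem 5.1 exceeds $N$. Hence $\Delta_k(N)\ge1/(512q)$.

The remaining values of $N$ are covered by changing the constants. Indeed, $\Delta_k$ is nonincreasing, and the zero multiplier shows that $\Delta_k\le4M$. □

For $k=n$, the order in (19) is $N^{-1/(2n)}\sqrt{\log N}$.

## 7. Duality in two special problems

### 7.1. Divided endpoint conditions

Assume Condition H. Let $S=S_0\times S_1$ and $f(a,b)=f_0(a)+f_1(b)$ with $|f_i|\le M$. Take for $C_i$ the graph of $f_i$ over $S_i$. Then $J(\psi)=I(\psi)$ for multipliers independent of $a$. By Theorem 4.1, (18) holds for the polynomials in $x$ alone of degree $O(\varepsilon^{-1}\log(1/\varepsilon))$.

The test problems with $k=0$ are divided. Consequently, for $n\ge2$ and $M\ge M_n$, the least worst-case gap over calm divided problems has order $N^{-1/n}\log N$, and polynomials attain it. Comparison with (19) shows that, at accuracy $\varepsilon$, undivided conditions multiply the required number of adjoint functions by a factor of exact order $\varepsilon^{-n}$.

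### 7.2. A piecewise polyhedral problem

For polynomials, the logarithm already occurs in one fixed problem with $L=0$. Let $n=2$, $T=4$ and
$$D=\{x\in[-1,1]^2:x_2\le|x_1|\},\qquad S=\{(-1,0)\}\times D,\qquad f(a,b)=-(\min\{b_1,b_2\})_+ .$$
Let $F=\{0\}\times[-1,1]$ for $t\le1$, and $F=[-1,1]\times\{0\}$ for $t>1$.

An arc can cross $x_1=0$ only at a height $x_2\le0$, so $\rho=0$. For $r<1/3$, an $r$-perturbed arc can cross only at a height $x_2\le\sqrt2\,r$. Since $f\ge-1$, it follows that $\rho(r)\ge-3r$ for all $r$. By Section 7.1, polynomials of degree $d\ge2$ leave a gap of at most $C\log d/d$. We show that the gap is at least $\log d/(40d)$.

Let $\varphi$ have degree at most $d$ in $x$, and write $J(\varphi)=-g$, so that $g\ge0$. Let $U(t,x)$ be as in (4), with the fixed initial point omitted. For a.e. $t>1$ we have $\partial_tU\ge|\partial_1U|$ on $D$. Every point of
$$E=\{x\in D:x_2\le0\ \text{or}\ x_1\le-x_2\}$$
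can be reached by time $3$. Thus $0\le U\le g$ on $[3,4]\times E$.

Put $\sigma=\log d/(20d)$ and $\bar U=\int_3^4U\,dt$. Then
$$|\partial_1\bar U|\le g\ \text{on }E,\qquad\bar U(-\sigma,\sigma)\ge0,\qquad\bar U(\sigma,\sigma)\le g-\sigma. \tag{20}$$

Let $|\xi|\le\sigma$. The point $(\xi+2\tau,\sigma-\tau)$ lies in $E$ whenever $2\sigma\le|\tau|\le1/4$. Along this line, the even part of $\partial_1\bar U$ is a polynomial in $\tau^2$ of degree at most $d/2$, bounded by $g$ on $[4\sigma^2,1/16]$. Chebyshev's bound for the growth of a polynomial outside an interval gives
$$|\partial_1\bar U(\xi,\sigma)|\le g\Big(\frac{1+8\sigma}{1-8\sigma}\Big)^{d/2}\le ge^{10d\sigma}=g\sqrt d .$$
Integrating in $\xi$ and using (20), we obtain $\sigma\le g(1+2\sigma\sqrt d)\le2g$. Hence $g\ge\log d/(40d)$.

In particular, for $n=2$ the space of all polynomials of degree at most $d$ in $(a,x)$ has dimension $N\asymp d^4$ and leaves a gap of at least $cN^{-1/4}\log N$ on this problem. In the worst case it is therefore inferior to the spaces of Theorem 6.1 by a factor of order at least $\sqrt{\log N}$.

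## References

[1] Ambrosio, L., Gigli, N., Savaré, G. (2008). Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed. Basel: Birkhäuser.

[2] Clarke, F.H. (1983). Optimization and Nonsmooth Analysis. New York: Wiley.

[3] Dykhta, V.A., Sorokin, S.P. (2011). Hamilton–Jacobi inequalities and the optimality conditions in the problems of control with common end constraints. Autom. Remote Control 72: 1808–1821.

[4] Fan, K. (1953). Minimax theorems. Proc. Nat. Acad. Sci. USA 39: 42–47.

[5] Gaubert, S., McEneaney, W., Qu, Z. (2011). Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. Proc. 50th IEEE Conference on Decision and Control.

[6] Korda, M., Henrion, D., Jones, C.N. (2017). Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. Systems Control Lett. 100: 1–5.

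[7] Lasserre, J.B., Henrion, D., Prieur, C., Trélat, E. (2008). Nonlinear optimal control via occupation measures and LMI-relaxations. SIAM J. Control Optim. 47: 1643–1666.

[8] Mahler, K. (1962). On some inequalities for polynomials in several variables. J. London Math. Soc. 37: 341–344.

[9] Mahmudov, E.N., Mastaliyeva, D.M. (2023). Optimal control of first-order undivided inclusions. TWMS J. App. Eng. Math. 13(3): 1013–1028.

[10] Pennanen, T., Perkkiö, A.-P. (2014). Duality in convex problems of Bolza over functions of bounded variation. SIAM J. Control Optim. 52: 1481–1498.

[11] Pinkus, A. (1985). n-Widths in Approximation Theory. Berlin: Springer.

[12] Rockafellar, R.T. (1971). Existence and duality theorems for convex problems of Bolza. Trans. Amer. Math. Soc. 159: 1–40.

[13] Rockafellar, R.T. (1972). State constraints in convex control problems of Bolza. SIAM J. Control 10: 691–715.

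[14] Rockafellar, R.T., Wets, R.J.-B. (1998). Variational Analysis. Berlin: Springer.

[15] Schlosser, C., Tacchi, M., Lazarev, A. (2024). Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

[16] Slot, L., Laurent, M. (2022). Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets. Math. Program. 193: 831–871.

[17] Vinter, R. (1993). Convex duality and nonlinear optimal control. SIAM J. Control Optim. 31: 518–538.
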